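\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ls}{\lessapprox}

\begin{document}

\title[The critical dimension of the induction formula]{The critical dimension of the induction formula\\ in optimal quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal sets of $n$-means of several Cantor distributions are produced by an induction formula: take the cell with the largest error and divide it by its optimal two-means. This rule, which is bisecting $k$-means with exact splits, makes sense for every compactly supported probability measure on $\R^d$. We determine the dimensions in which its error $T_n$ must decay with the same exponent as the $n$th quantization error $V_n$. Put $d^*=0$ for $d=1$, and $d^*=\max\{d/2,\,2(d-2)/3\}$ for $d\ge2$. If $D>0$, $D\ge d^*$ and $V_n=O(n^{-2/D})$, then $T_n=O(n^{-2/D+\ep})$ for every $\ep>0$. For every $0<D<d^*$ there is a compactly supported measure with $V_n\asymp n^{-2/D}$ for which the formula loses a power of $n$ along a subsequence. For $d\ge 2$ and $0<D<d/2$ there is even a strongly separated self-similar measure of quantization dimension $D$ for which $T_n$ exceeds $V_n$ by a power of $n$ for all large $n$.
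\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a random vector by one that takes finitely many values, and the aim is to lose as little as possible in doing so. Its history in signal processing is told in \cite{GN}, and the mathematical theory is developed in \cite{GL}. An optimal quantizer can rarely be written down. It is therefore natural to build a quantizer one point at a time, and to ask how much this costs.

Let $P$ be a Borel probability measure on $\R^d$ with compact support, and let $|\cdot|$ be the Euclidean norm. For a finite set $\alpha\subset\R^d$ put $V(P;\alpha)=\int\min_{a\in\alpha}|x-a|^2\,dP(x)$. The \emph{$n$th quantization error} $V_n=V_n(P)$ is the minimum of $V(P;\alpha)$ over sets of at most $n$ points, and a minimizer is an \emph{optimal set of $n$-means}. The \emph{quantization dimension} of $P$ is the limit of $2\log n/(-\log V_n)$, when it exists. We write $x_n\asymp y_n$ if $x_n/y_n$ lies between two positive constants.

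Graf and Luschgy \cite{GL2} found all optimal sets for the classical Cantor distribution. L.~Roychowdhury \cite{LR} treated a nonuniform Cantor distribution and obtained its optimal sets from an \emph{induction formula}. An optimal set consists of the centroids of certain basic intervals, and one passes from $n$ to $n+1$ by dividing the interval with the largest error into its two children. The same paper shows that the formula is not optimal for the uniform Cantor distribution with ratio $\frac7{16}$, already for $n=3$. Further exact results for Cantor distributions are given in \cite{K,MR}.

In \cite{LR} the two children of an interval are the cells of its optimal two-means. Read in this way, the formula applies to every $P$:
\begin{quote}
\emph{Start with the single cell $\R^d$. At each step choose a cell with the largest error, and cut it along the perpendicular bisector of an optimal set of two-means for the restriction of $P$ to that cell.}
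\end{quote}
Here the error of a cell is the integral over it of the squared distance to its centroid. When there are $n$ cells, let $\alpha_n$ be the set of their centroids and $T_n$ the sum of their errors. If all errors vanish we stop and put $T_n=0$ from then on. Thus
\[V_n\le V(P;\alpha_n)\le T_n.\]
Since the formula is not always exact, the basic question is whether it has the right exponent. In other words, does it always recover the quantization dimension?

The procedure is well known outside fractal geometry. It is a form of greedy tree-structured vector quantization \cite{MRG,RG}, and in clustering it is called bisecting $k$-means \cite{SKK}. Termination and convergence to zero of greedy schemes were studied in \cite{NO,N}. The closest results on rates known to us are those of Dasgupta and Freund \cite{DF} for random projection trees, and of Verma, Kpotufe and Dasgupta \cite{VKD} for two-means trees with additional splits that remove outliers. For data of local covariance dimension $k$ they give errors $n^{-c/k}$ with an unspecified constant $c$, so they do not identify the exponent. Kesseb\"ohmer, Niemann and Zhu \cite{KNZ} determined the upper quantization dimension of every compactly supported measure, and showed that an adaptive subdivision of dyadic cubes attains it. Cubes have a fixed shape, whereas the cells of the induction formula are convex polyhedra which can become arbitrarily thin. The greedy sequences of Luschgy and Pag\`es \cite{LP} are a different construction, in which the codebooks are nested and the partitions are not.

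We show that the answer changes at a critical dimension,
\[
d^*=0\quad\text{if } d=1,\qquad\qquad d^*=\max\Big\{\frac d2,\ \frac{2(d-2)}3\Big\}\quad\text{if } d\ge2 .
\]
So $d^*=d/2$ for $2\le d\le 8$, and $d^*=2(d-2)/3$ for $d\ge8$. The results hold however ties are broken.

\begin{itemize}
\item[(i)] If $P$ has compact support and $V_n=O(n^{-2/D})$, where $D>0$ and $D\ge d^*$, then $T_n=O(n^{-2/D+\ep})$ for every $\ep>0$ (Theorem~\ref{Th1}). No self-similarity, separation or regularity is assumed.
\item[(ii)] For every $0<D<d^*$ there are $\gamma>0$ and a compactly supported $P$ with $V_n\asymp n^{-2/D}$ such that $V(P;\alpha_n)\ge n^{-2/D+\gamma}$ for infinitely many $n$ (Theorem~\ref{Th2}).
\item[(iii)] For $d\ge2$ and $0<D<d/2$ there are $\gamma>0$ and a strongly separated self-similar $P$ with $V_n\asymp n^{-2/D}$ such that $T_n\ge n^{-2/D+\gamma}$ for all large $n$ (Theorem~\ref{Th3}).
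\end{itemize}
In particular, the induction formula has the right exponent for every Cantor distribution on the line, including the counterexample of \cite{LR}. In the plane it has the right exponent for every self-similar distribution of quantization dimension at least one, and it can have the wrong exponent in each dimension between zero and one.

The two numbers in $d^*$ come from two ways of wasting cells. In both, a heavy part of the measure dictates the cuts, and the cuts slice a light part lying far away. Parallel cuts produce thin slabs, and this gives $d/2$. Cuts through a common axis produce thin wedges with an edge of dimension $d-2$. An optimal cut cannot have much mass close to it, and this accounts for the factor $\frac23$. The main work is to prove that no other pattern of cuts does worse.

The paper is arranged as follows. Section~\ref{sec2} collects the properties of a single split. In Section~\ref{sec3} we prove (i). Proposition~\ref{flat} there treats parts of the tree that are nearly of lower dimension. Lemma~\ref{cut} attaches to each thin cell one earlier cut that is responsible for its thinness, and Proposition~\ref{thin} counts the thin cells by means of these cuts. Section~\ref{sec4} proves (ii), and Section~\ref{sec5} proves (iii).

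\section{Preliminaries}\label{sec2}

We write $\B(x,r)$ for the closed ball, and $\vol$ for Lebesgue measure. A \emph{$k$-flat} is an affine subspace of dimension $k$. The letters $c,C$ denote positive constants which may change from line to line. For a Borel set $A$ with $P(A)>0$, put
\[m(A)=P(A),\qquad a(A)=\frac1{m(A)}\int_Ax\,dP,\qquad e(A)=\int_A|x-a(A)|^2dP,\]
and $\sigma(A)=(e(A)/m(A))^{1/2}$. For every $z\in\R^d$,
\begin{equation}\label{eq1}
\int_A|x-z|^2dP=e(A)+m(A)|a(A)-z|^2 .
\end{equation}

Suppose that $e(A)>0$. Fix an optimal set of two-means $\{a_1,a_2\}$ for $P(\cdot\,|A)$. Let $H(A)$ be its perpendicular bisector and let $\ell(A)=|a_1-a_2|$. The \emph{children} $A_1,A_2$ of $A$ are its parts on the two sides of $H(A)$, the points of $H(A)$ being given to $A_1$. They have positive masses $m_1,m_2$ and centroids $a_1,a_2$, and they minimize $e(A_1)+e(A_2)$ among all Borel partitions of $A$ into two sets (see \cite[Sections 3 and 4]{GL}). By \eqref{eq1}, the \emph{gain} of the split is
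\begin{equation}\label{eq2}
g(A):=e(A)-e(A_1)-e(A_2)=\sum_{i=1}^2m_i|a_i-a(A)|^2=\frac{m_1m_2}{m(A)}\,\ell(A)^2 .
\end{equation}
Comparison with the partition $\{S,A\setminus S\}$ gives
\begin{equation}\label{eq3}
m(S)|a(S)-a(A)|^2\le g(A)\qquad\text{for } S\subset A \text{ with } P(S)>0.
\end{equation}

The \emph{cells} are $\R^d$ and all its descendants. They form a binary tree, and two cells are either nested or disjoint. The closure $\overline A$ of a cell is an intersection of closed half-spaces, one for each strict ancestor. It has nonempty interior, and it contains the centroid of every subset of $A$ of positive mass. A \emph{subtree with root $B$} is a family of cells contained in $B$ which includes, with each member, all cells between that member and $B$. The gains of the members of a subtree add up to at most $e(B)$.

\begin{lemma}\label{gain}
Let the support of $P$ have diameter at most one, and let $0<\lambda\le\frac12$. Put $L=C_d\log(1/\lambda)$, where $C_d$ is a large constant depending only on $d$. Every cell $A$ with $e(A)>\lambda$ satisfies
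\[m(A)>\lambda,\qquad \sqrt\lambda<\sigma(A)\le1,\qquad g(A)\ge \frac{e(A)}L,\qquad \ell(A)\ge\frac{2\sigma(A)}{\sqrt L}.\]
There are at most $L/\lambda$ such cells, and they occupy at most $L^2$ levels of the tree.
\end{lemma}

\begin{proof}
The first two statements follow from $e(A)\le m(A)\le1$. Write $a=a(A)$. If $|x-a|>t$, then some coordinate of $\pm(x-a)$ exceeds $t/\sqrt d$. Applying \eqref{eq3} to these $2d$ half-spaces, we get
\[P(A\cap\{|x-a|>t\})\le 2d^2g(A)/t^2 .\]
So each shell $t<|x-a|\le2t$ contributes at most $8d^2g(A)$ to $e(A)$. The ball $\B(a,\sigma(A)/2)$ contributes at most $e(A)/4$, and $O(\log(1/\lambda))$ shells cover the rest of the support. This bounds $g(A)$. The bound for $\ell(A)$ follows from $g(A)\le m(A)\ell(A)^2/4$. Finally, the gains add up to at most one, and a child of $A$ has error at most $(1-1/L)e(A)$.
\end{proof}

The next lemma says that an optimal cut has little mass near it. The idea of moving mass across the bisector and recomputing the centroids is that of Hartigan's method; compare \cite{TV}.

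\begin{lemma}\label{margin}
Let $B'$ be a child of $B$, and let $S\subset B'$ have positive mass. Then
\[m(S)\,|a(S)-a(B')|^2\le 2e(B)\,\frac{\dist(a(S),H(B))}{\sigma(B)} .\]
\end{lemma}

\begin{proof}
Say $B'=B_1$. Put $p=m(S)$, $x=a(S)$, $h=\dist(x,H(B))$ and $\ell=\ell(B)$. We may assume $p<m_1$, since otherwise $x=a_1$. We have $|x-a_2|^2-|x-a_1|^2=2\ell h$, so moving $S$ to $B_2$ with the centers fixed raises the error by $2\ell hp$. Recomputing the two centroids then lowers it by
\[\frac{p^2|x-a_1|^2}{m_1-p}+\frac{p^2|x-a_2|^2}{m_2+p}.\]
By optimality, each term is at most $2\ell hp$. The first gives $p|x-a_1|^2\le2\ell hm_1$. The second gives $p|x-a_1|^2=p(|x-a_2|^2-2\ell h)\le2\ell hm_2$. Let $m_0=\min\{m_1,m_2\}$. Then $m_0\le m(B)/2$, and $m_0\ell^2\le2e(B)$ by \eqref{eq2}. Hence $m_0\ell\le\sqrt{m(B)e(B)}=e(B)/\sigma(B)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{chord}
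Let $\Omega\subset\R^d$ be a convex body, $d\ge2$, and fix a direction. Let $\chi(x)$ be the length of the chord of $\Omega$ through $x$ in that direction, and let $\chi^*=\max\chi$. Then, for $t>0$,
\[\vol\{x\in\Omega:\chi(x)\le t\chi^*\}\le d^2t^2\vol\Omega .\]
\end{lemma}

\begin{proof}
We may assume $t<1$. Regard $\chi$ as a concave function on the projection $\Omega'$ of $\Omega$ along the direction, with its maximum at $y_0$. For $0<t'<1$ we have $\chi\ge t'\chi^*$ on $t'y_0+(1-t')\Omega'$. Therefore $\{\chi\le t\chi^*\}$ occupies at most the fraction $(d-1)t$ of $\Omega'$. The same inclusion shows that $\vol\Omega\ge\chi^*\vol_{d-1}(\Omega')/d$. Multiplying the measure of the base by the height $t\chi^*$ gives the result.
\end{proof}

\begin{note}\label{known}
We use two known theorems. By John's theorem \cite{J}, a convex body in $\R^d$ contains an ellipsoid whose dilate by the factor $d$ about its center contains the body. If the semi-axes are $w_1\ge\dots\ge w_d$, then the body lies within distance $dw_{k+1}$ of a $k$-flat for each $k<d$, and its inradius is between $w_d$ and $dw_d$.

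Next, let $P=\sum_jp_jP\circ S_j^{-1}$, where the $S_j$ are finitely many, and at least two, contracting similarities with ratios $r_j$, and $p_j>0$. Suppose that the system is strongly separated, that is, the images of the attractor are pairwise disjoint. Then $V_n\asymp n^{-2/D}$, where $\sum_j(p_jr_j^2)^{D/(D+2)}=1$ (see \cite[Section 14]{GL}).
\end{note}

\section{The induction formula from the critical dimension upwards}\label{sec3}

Throughout this section the support of $P$ has diameter at most one, and
\begin{equation}\label{hyp}
V_n\le c_0n^{-2/D_0}\quad\text{for all } n\ge1,\qquad\text{where } D_0>0 \text{ and } D_0\ge d^*.
\end{equation}
Fix $D>D_0$, and put $s=D/(D+2)$. Then $2s=D(1-s)$, so H\"older's inequality gives, for any family of cells,
\begin{equation}\label{holder}
\sum e(A)^s\le\Big(\sum m(A)\Big)^s\Big(\sum\sigma(A)^D\Big)^{1-s}.
\end{equation}
Counting the cells of an adaptive partition in this way goes back to Birman and Solomyak \cite{BS}.

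Fix $0<\lambda\le\frac12$, let $L$ be as in Lemma~\ref{gain}, and call a cell \emph{large} if its error exceeds $\lambda$. Our task is to count the large cells. We write $X\ls Y$ for $X\le CL^CY$. Constants may depend on $d,D_0,D,c_0$ and on the auxiliary parameters $\ep,\eta$. They do not depend on $P$, on $\lambda$, or on the parameter $\rho$ introduced below.

The bound on $V_n$ is used only in the following lemma. The estimate \eqref{grid} in its proof is a form of the relation between quantization and R\'enyi dimensions in \cite{KNZ}.

\begin{lemma}\label{pack}
Let $0<r\le8$ and $C_0\ge2$. Consider pairwise disjoint cells $A$ with $\sigma(A)\le r$, and put $v(A)=r^{-d}\vol(A\cap\B(a(A),C_0r))$. Then
\[\sum_A(m(A)r^2)^s\,v(A)^{1-s}\le C,\]
where $C$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Let $Q$ range over the cubes of a grid of side $r$. All but $Cn$ of them are at distance at least $r$ from an optimal set of $n$-means. So at most $Cn+V_n/t$ cubes satisfy $P(Q)r^2>t$. Put $s'=D_0/(D_0+2)<s$ and take $n=\lceil t^{-s'}\rceil$. The number of these cubes is then at most $Ct^{-s'}$ for $t\le64$, and there are none for larger $t$. Hence
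\begin{equation}\label{grid}
\sum_Q(P(Q)r^2)^s\le C.
\end{equation}
The same bound holds with $P(Q^*)$ in place of $P(Q)$, where $Q^*$ is the $C_0r$-neighborhood of $Q$, because $Q^*$ is covered by boundedly many cubes.

By Chebyshev's inequality, at least three quarters of the mass of $A$ lies in $\B(a(A),2r)$. The cells with $a(A)\in Q$ therefore satisfy $\sum m(A)\le\frac43P(Q^*)$ and $\sum v(A)\le C$. Apply H\"older's inequality to them, and sum over $Q$.
\end{proof}

\begin{note}\label{blocks}
For a large cell $B$ and $\rho\ge2$, let $\mathcal B(B,\rho)$ be the subtree of all large cells $A\subset B$ with
\[m(A)e(A)>m(B)e(B)/\rho .\]
Its members satisfy $m(A)>m(B)/\rho$ and $e(A)>e(B)/\rho$. By \eqref{eq1} and Lemma~\ref{gain},
\begin{equation}\label{block}
\sigma(A)\ge\frac{\sigma(B)}{\sqrt\rho},\qquad|a(A)-a(B)|\le\sqrt\rho\,\sigma(B),\qquad\card\mathcal B(B,\rho)\le L\rho .
\end{equation}
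A subtree of $\mathcal B(B,\rho)$ with root $B$ is called \emph{$(k,\rho)$-flat} if the centroids of all its members lie within distance $\rho^{-3}\sigma(B)$ of one $k$-flat.

A subtree $\mathcal S$ of large cells with root $B$ has a \emph{$\rho$-decomposition} into \emph{pieces}. The piece of the first generation is $\mathcal S\cap\mathcal B(B,\rho)$. Whenever a child $B'\in\mathcal S$ of a member of a piece does not itself belong to that piece, $\mathcal S\cap\mathcal B(B',\rho)$ is a piece of the next generation. The roots of the pieces of one generation are pairwise disjoint. Along a path, the value of $m\cdot e$ at the roots drops by a factor of at least $\rho$ from each generation to the next.
\end{note}

\begin{lemma}\label{acc}
Suppose that the $\rho$-decomposition of $\mathcal S$ has at most $G$ generations, and that each piece is declared good or bad. Let $t\ge0$ and $\Theta\ge1$. Suppose that each good piece, with root $B'$, satisfies $\sum e(A)^t\le\Theta e(B')^t$, the sum being over its members. Then
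\[\sum_{A\in\mathcal S}e(A)^t\le G(2\Theta)^GL\rho\Big(e(B)^t+\sum_{B'\text{ root of a bad piece}}e(B')^t\Big).\]
\end{lemma}

\begin{proof}
Let $x_j$ be the sum of $e^t$ over all members of pieces of generation $j$, and let $y_j$ be the sum over the bad roots of that generation. A cell has two children, each with smaller error. By \eqref{block}, we get $x_{j+1}\le2\Theta x_j+L\rho\,y_{j+1}$ and $x_1\le L\rho\,e(B)^t$. Now iterate.
\end{proof}

The next proposition says that a flat subtree grows no faster than a tree in $\R^k$. The small loss $\rho^\ep$ is essential, because the estimate will be multiplied over many generations.

\begin{prop}\label{flat}
Let $0\le k\le d-1$, $0<\ep\le1$ and $t\ge k/(k+2)$. Every $(k,\rho)$-flat subtree $\mathcal S$ with root $B$ satisfies
\[\sum_{A\in\mathcal S}e(A)^t\ls\rho^\ep e(B)^t .\]
\end{prop}

\begin{proof}
Since $e(A)\le e(B)$, it is enough to take $t=k/(k+2)$. Put $\eta=\ep/10$ and $\tau=\rho^\eta$. By the last bound in \eqref{block}, we may assume that $\rho\ge L$ and that $\tau$ exceeds a large constant. Let $E$ be the $k$-flat, and let $\delta=\rho^{-3}\sigma(B)$. For $A\in\mathcal S$, Lemma~\ref{gain} and \eqref{block} give
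\begin{equation}\label{long}
\ell(A)\ge2\sigma(B)/\sqrt{L\rho}\ge8\delta .
\end{equation}
We use induction on $k$. If $k=0$, then by \eqref{long} no member of $\mathcal S$ has both children in $\mathcal S$. So $\mathcal S$ is a chain, and it has at most $L^2$ members.

Let $k\ge1$. If both children of $A$ are in $\mathcal S$, then \eqref{long} shows that the unit normal of $H(A)$ has a component of length at least $\frac12$ parallel to $E$. Take the $\tau$-decomposition of $\mathcal S$, which has at most $1+1/\eta$ generations. Call a piece good if it is $(k-1,\tau)$-flat. By induction, Lemma~\ref{acc} applies with $\Theta\ls\tau^\eta$. Hence
\begin{equation}\label{flat1}
\sum_{A\in\mathcal S}e(A)^t\ls\tau^3\Big(e(B)^t+\sum_{B'\text{ bad root}}e(B')^t\Big).
\end{equation}

Let $B'$ be a bad root. Project the centroids of its piece orthogonally onto $E$, and let $\Omega'$ be the convex hull of the projections. Every point of $\Omega'$ is within $\delta$ of $\overline{B'}$. Also
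\[\delta\le\rho^{-5/2}\sigma(B')\le\rho^{-2}\tau^{-3}\sigma(B').\]
Since the piece is bad, $\Omega'$ does not lie within $\frac12\tau^{-3}\sigma(B')$ of a $(k-1)$-flat. By John's theorem in $E$, it contains a $k$-dimensional ball with some center $z'$ and radius $r'=\tau^{-3}\sigma(B')/(2k)$. We have $r'\ge4\delta$.

Let $B''$ be another bad root of the same generation, with the corresponding $z''$ and $r''$. The last common ancestor $A$ of $B'$ and $B''$ has both children in $\mathcal S$. Let $h$ be the signed distance from $H(A)$, positive on the side of $B'$. Then $h\ge-\delta$ on the ball about $z'$, and the gradient of $h$ along $E$ has length at least $\frac12$. So $h(z')\ge r'/2-\delta\ge r'/4$. In the same way $h(z'')\le-r''/4$. Thus the open balls in $E$ with centers $z'$ and radii $r'/4$ are pairwise disjoint within a generation.

Group the bad roots of one generation according to the power of two $R$ for which
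\[R\le|a(B')-a(B)|+\sigma(B')<2R .\]
There are $O(L)$ groups. In one group, \eqref{eq1} gives $\sum m(B')\le2e(B)/R^2$. By \eqref{block}, the disjoint balls lie within $2\sqrt\tau R$ of the projection of $a(B)$. Comparing $k$-dimensional volumes, we get $\sum\sigma(B')^k\le C(\tau^{7/2}R)^k$. Since $2t=k(1-t)$, H\"older's inequality yields
\[\sum e(B')^t\le C\,(e(B)/R^2)^t\,(\tau^{7/2}R)^{2t}\le C\tau^7e(B)^t .\]
Sum over groups and generations, and insert the result in \eqref{flat1}. As $\tau^{10}=\rho^\ep$, this completes the induction.
\end{proof}

For a large cell $A$, define its \emph{local body} by
\[K(A)=\overline A\cap\B(a(A),\sigma(A)),\]
and let $w(A)$ be the inradius of $K(A)$. The thinness of $K(A)$ may be the joint effect of many cuts. We show that one of them can be made responsible for it.

\begin{lemma}\label{cut}
There are constants $c,C$, depending only on $d$, with the following property. If $w(A)\le c\,\sigma(A)$, then $A$ has a strict ancestor $B$, with child $B'\supset A$, such that for every $x\in K(A)$:
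\begin{itemize}
\item[(a)] $\dist(x,H(B))\le Cw(A)$;
\item[(b)] the chord of $\overline{B'}$ through $x$ normal to $H(B)$ has length at most $Cw(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $a,\sigma,w$ for $a(A),\sigma(A),w(A)$. Let $h_i$ be the signed distances from the cuts of the strict ancestors of $A$, taken nonnegative on $A$. Since $w<\sigma/2$, the definition of $w$ gives $\min_ih_i\le w$ on $\B(a,\sigma/2)$. By the minimax theorem, some convex combination $\psi=\sum c_ih_i$ is at most $w$ on that ball. As $\psi(a)\ge0$, it follows that $|\nabla\psi|\le2w/\sigma$, and that $\psi\le2w$ on $K(A)$.

The affine functions form a space of dimension $d+1$. By Carath\'eodory's theorem, we may assume that the combination has $p\le d+2$ terms. Number them $1,\dots,p$ from the latest cut to the earliest. Since $\sum c_i=1$, there is a first index $j$ with $c_j\ge4^{j-p-1}$. Then $c_j\ge4^{-d-2}$ and $\sum_{i<j}c_i\le c_j/3$. Let $B$ be the ancestor whose cut gives $h_j$, and put $\varphi=\sum_{i\ge j}c_ih_i$. If $c$ is small, then
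\[|\nabla\varphi|\le\frac{2w}\sigma+\frac{c_j}3\le\frac{c_j}2 .\]
We have $\varphi\le\psi\le2w$ on $K(A)$. Also $\varphi\ge c_jh_j$ on $\overline{B'}$, because the cuts with $i>j$ were made before that of $B$.

Let $x\in K(A)$. Then $h_j(x)\le2w/c_j$, which is (a). Let $u=\nabla h_j$, and suppose that $x+tu\in\overline{B'}$. Then $t\ge-h_j(x)\ge-2w/c_j$. If $t>0$, then
\[c_jt\le c_jh_j(x+tu)\le\varphi(x+tu)\le2w+c_jt/2,\]
and so $t\le4w/c_j$. This proves (b).
\end{proof}

We now come to the estimate in which $d^*$ appears. Put $k=\min\{\lfloor D\rfloor,d-1\}$.

\begin{prop}\label{thin}
Let $\rho$ be larger than $L$ and than a suitable constant. Let $\mathcal A$ be a family of pairwise disjoint large cells $A$ for which $\mathcal B(A,\rho)$ is not $(k,\rho)$-flat. Then
\[\sum_{A\in\mathcal A}e(A)^s\ls\rho^{4d+8}.\]
\end{prop}

\begin{proof}
Let $A\in\mathcal A$. By \eqref{block} and convexity, the centroids of the members of $\mathcal B(A,\rho)$ lie in the dilate
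\begin{equation}\label{dilate}
a(A)+\sqrt\rho\,\big(K(A)-a(A)\big).
\end{equation}
Let $w_1\ge\dots\ge w_d$ be the semi-axes given by John's theorem for $K(A)$. As $\mathcal B(A,\rho)$ is not flat, $\sqrt\rho\,dw_{k+1}>\rho^{-3}\sigma(A)$. Hence
\begin{equation}\label{axes}
w_{k+1}\ge\rho^{-4}\sigma(A).
\end{equation}

Call $A$ \emph{thick} if $w(A)\ge\rho^{-4}\sigma(A)$, and \emph{thin} otherwise. Group the thick cells by the power of two $r$ with $\sigma(A)\le r<2\sigma(A)$. There are $O(L)$ groups, and in Lemma~\ref{pack} each cell has $v(A)\ge c\rho^{-4d}$. So the thick cells contribute $\ls\rho^{4d}$.

If $k=d-1$, then \eqref{axes} shows that there are no thin cells. We may therefore assume that $d\ge2$ and $D<k+1\le d-1$. For a thin cell, \eqref{axes} and $w(A)\le\sigma(A)$ give
\begin{equation}\label{volume}
\vol K(A)\ge c\rho^{-4d}\sigma(A)^{k+1}w(A)^{d-k-1}\ge c\rho^{-4d}\sigma(A)^Dw(A)^{d-D}.
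\end{equation}
Attach to each thin $A$ the cells $B,B'$ of Lemma~\ref{cut}; both are large. Attach also the powers of two $r$ and $\kappa$ defined by
\[\frac r2<|a(A)-a(B')|+\sigma(A)+\sigma(B)\le r,\qquad\frac\kappa2<\min\Big\{1,\frac{w(A)}{\sigma(B)}\Big\}\le\kappa .\]
Fix a nonempty group of thin cells with the same $(B',r,\kappa)$. Until the last step, all sums are over this group. Write $\sigma_B=\sigma(B)$, let $h$ be the signed distance from $H(B)$, nonnegative on $B'$, and put
\[\Omega=\overline{B'}\cap\B(a(B'),r).\]

\emph{Step 1: the sizes of the cells.} The bodies $K(A)$ lie in $\Omega$ and have disjoint interiors. The segment from $a(B')$ to $H(B)$, normal to $H(B)$, lies in $\overline{B'}$. So $\Omega$ has a chord in this direction of length at least $\min\{\ell(B)/2,r\}\ge\sigma_B/\sqrt L$. If $\kappa<1$, then by Lemma~\ref{cut}(b) the parallel chords through $K(A)$ have length at most $C\kappa\sigma_B$. Lemma~\ref{chord} gives
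\[\sum\vol K(A)\ls\kappa^2\vol\Omega,\]
and this is trivial for $\kappa=1$. Since $w(A)\ge\kappa\sigma_B/2$, we deduce from \eqref{volume} that
\begin{equation}\label{sizes}
\sum\sigma(A)^D\ls\rho^{4d}\,\kappa^{2+D-d}\,\sigma_B^{D-d}\vol\Omega .
\end{equation}

\emph{Step 2: the masses of the cells.} We claim that
\begin{equation}\label{masses}
\sum m(A)\ls\rho^8\,\kappa\,e(B)/r^2 .
\end{equation}
By \eqref{eq1} and the definition of $r$, we always have $\sum m(A)r^2\le Ce(B)$. So we may assume that $\kappa\le c/\sqrt L$ with a small $c$. Lemma~\ref{cut}(a) then gives $h(a(A))\le\sigma_B/(2\sqrt L)$, whereas $h(a(B'))=\ell(B)/2\ge\sigma_B/\sqrt L$. Thus $|a(A)-a(B')|\ge\sigma_B/(2\sqrt L)$.

Let $A^*$ be a member of $\mathcal B(A,\rho)$ whose centroid is farthest from $a(B')$. This distance is at least $|a(A)-a(B')|$. It also exceeds $\rho^{-3}\sigma(A)$, because $\mathcal B(A,\rho)$ is not flat. Consequently
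\[|a(A^*)-a(B')|\ge c\rho^{-3}r .\]
By \eqref{dilate} and Lemma~\ref{cut}(a), we have $h(a(A^*))\le C\sqrt\rho\,\kappa\sigma_B$.

Divide the cells $A^*$ into $2d$ classes, according to the position and sign of a largest coordinate of $a(A^*)-a(B')$. Let $S$ be the union of one class. Its centroid is a convex combination of the points $a(A^*)$, so
\[|a(S)-a(B')|\ge c\rho^{-3}r,\qquad h(a(S))\le C\sqrt\rho\,\kappa\sigma_B .\]
Lemma~\ref{margin} gives $m(S)\le C\rho^7\kappa\,e(B)/r^2$. Since $m(A)\le\rho\,m(A^*)$, the claim follows.

\emph{Step 3: summation.} Insert \eqref{sizes} and \eqref{masses} in \eqref{holder}. Using $e(B)=m(B)\sigma_B^2$ and $2s=D(1-s)$, we obtain
\begin{equation}\label{key}
\sum e(A)^s\ls\rho^{4d+8}\Big[\kappa^{\frac{3D}2-(d-2)}\Big(\frac{\sigma_B}r\Big)^{2D-d}\Big]^{1-s}(m(B)r^2)^s\,(r^{-d}\vol\Omega)^{1-s}.
\end{equation}
Since $D>d/2$ and $\sigma_B\le r$, the factor $(\sigma_B/r)^{2D-d}$ is at most one. Since $D>2(d-2)/3$, the power of $\kappa$ is summable over $\kappa=1,\frac12,\frac14,\dots$.

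For any $A$ in the group,
\[|a(B)-a(B')|\le\ell(B)=2h(a(B'))\le2\big(h(a(A))+r\big)\le Cr .\]
Hence $\Omega\subset\overline B\cap\B(a(B),C_0r)$, with $C_0$ depending only on $d$. For fixed $r$, Lemma~\ref{pack} now bounds the sum of the last two factors in \eqref{key} over all $B$ in one level of the tree. There are two choices of $B'$, at most $L^2$ levels, and $O(L)$ values of $r$, all in $[\sqrt\lambda,8]$. This proves the proposition.
\end{proof}

\begin{theorem}\label{Th1}
Let $D_0>0$, $D_0\ge d^*$, $c_0>0$ and $\ep>0$. There is a constant $C=C(d,D_0,c_0,\ep)$ with the following property. Suppose that the support of $P$ has diameter at most one, and that $V_n(P)\le c_0n^{-2/D_0}$ for all $n\ge1$. Then, however ties are broken,
\[V(P;\alpha_n)\le T_n\le Cn^{-2/D_0+\ep}\qquad\text{for all }n\ge1 .\]
\end{theorem}

\begin{proof}
Let $\mathcal N(\lambda)$ be the number of large cells. Fix a small $\eta>0$ and put $\rho=\lambda^{-\eta}$. Suppose first that $\lambda$ is so small that Proposition~\ref{thin} applies, and that $\mathcal N(\lambda)>0$. Take the $\rho$-decomposition of the tree of all large cells. Since $\lambda^2<m(A)e(A)\le1$, it has at most $1+2/\eta$ generations. Call a piece good if it is $(k,\rho)$-flat.

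We have $s\ge k/(k+2)$. By Proposition~\ref{flat}, Lemma~\ref{acc} applies with $t=s$ and $\Theta\ls\rho^\eta$, so that $\Theta^G\ls\rho^3$. Proposition~\ref{thin} applies to the bad roots of each generation. Therefore
\[\lambda^s\mathcal N(\lambda)\le\sum_{A\text{ large}}e(A)^s\ls\rho^{4d+12}.\]
Put $s_1=s+(4d+13)\eta$. It follows that $\mathcal N(\lambda)\le C\lambda^{-s_1}$. By Lemma~\ref{gain}, this holds for all $\lambda\le\frac12$ after enlarging $C$.

As long as the current partition has a large cell, the formula splits a large cell. So all errors are at most $\lambda$ after $\mathcal N(\lambda)$ steps. For large $n$, choose $\lambda$ with $C\lambda^{-s_1}=n-1$. Then
\[T_n\le n\lambda\le C'n^{1-1/s_1}.\]
As $D\downarrow D_0$ and $\eta\downarrow0$, the exponent $1-1/s_1$ tends to $-2/D_0$. Small $n$ are covered by $T_n\le1$.
\end{proof}

Let $\overline D$ and $\overline D_T$ be the upper limits of $2\log n/(-\log V_n)$ and $2\log n/(-\log T_n)$, where the quotient is read as zero if the error vanishes. Rescaling $P$ and applying the theorem with any $D_0>\max\{\overline D,d^*\}$, we get the following.

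\begin{cor}
For every compactly supported probability measure on $\R^d$,
\[\overline D\le\overline D_T\le\max\{\overline D,d^*\}.\]
If the quantization dimension exists and is at least $d^*$, then $2\log n/(-\log T_n)$ converges to it.
\end{cor}

\begin{remark}
One may instead split a cell with the largest gain. For the distributions in \cite{LR} the two rules agree, and Theorem~\ref{Th1} holds for this rule too. Indeed, after at most $\mathcal N(\lambda)$ steps all gains in the current partition are at most $\lambda$. By \eqref{eq1}--\eqref{eq3}, a descendant $A'$ of $A$ has $g(A')\le\sum_im(A'_i)|a(A_i')-a(A)|^2\le2g(A)$. Splitting the remaining large cells thus lowers the error by at most $2\lambda\mathcal N(\lambda)$, and leaves an error of at most $\lambda(\mathcal N(\lambda)+1)$. Hence $T_n\le3n\lambda$ whenever $n>\mathcal N(\lambda)$.
\end{remark}

\section{The critical dimension cannot be lowered}\label{sec4}

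In this section and the next, we force the cuts by means of equally spaced heavy atoms. Let $U_j$ be the uniform distribution on $j$ points of the line with spacing one.

\begin{lemma}\label{lattice}
Let $j$ be even. The partition of $U_j$ into its left and right halves has gain $j^2/16$. Every other partition into at most two sets has error at least $V_2(U_j)+\frac14$. Consequently, if $\xi_1\le\xi_2$ and $V(U_j;\{\xi_1,\xi_2\})\le V_2(U_j)+t$ with $t<\frac14$, then $\xi_1,\xi_2$ are within $\sqrt{2t}$ of the centroids of the two halves.
\end{lemma}

\begin{proof}
Center the points at zero. If one set has $i$ points with sum $\Sigma$, where $0<i<j$, then the gain is $\Sigma^2/(i(j-i))$. As $|\Sigma|\le i(j-i)/2$, the gain is at most $j^2/16-(i-j/2)^2/4$, with equality for the halves. If $i=j/2$ and the set is not a half, then $j\ge4$ and $|\Sigma|\le j^2/8-1$, so the gain is at most $j^2/16-\frac34$. The trivial partition has gain zero. In the last statement the nearest-point partition must therefore consist of the halves, and \eqref{eq1} applies.
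\end{proof}

Let $d\ge2$ and $0<D<d^*$. Let $N$ be a large power of two, and let $K=\lfloor N^\vartheta\rfloor$, with $\vartheta>0$ to be chosen. We define a probability measure $\Pi_N$ made of $N$ \emph{columns}. Column $i$ has one heavy atom of mass $(1-\mu)/N$, and $K^k$ light atoms of mass $\mu/(NK^k)$ each. The light atoms are indexed by a set $\Gamma\subset\R^k$, obtained by moving each point of $\{1/K,2/K,\dots,1\}^k$ by at most $1/(10K)$. Below, $c_1>0$ is a small constant depending only on $d$.

\begin{itemize}
\item[(I)] \emph{Slabs, used when $D<d/2$.} Put $k=d-1$, $b=1/N$ and $\mu=c_1b^2$. The heavy atom of column $i$ is $(ib,0)\in\R\times\R^k$. Its light atoms are $(ib,y)$, $y\in\Gamma$.
\item[(II)] \emph{Wedges, used when $D<2(d-2)/3$.} Put $k=d-2$, $b=N^{-4}$ and $\mu=c_1b^2/K$. Let $\omega_i=(\cos ib,\sin ib)$. The heavy atom of column $i$ is $(\omega_i,0)\in\R^2\times\R^k$. Its light atoms are $(\omega_i/K,y)$, $y\in\Gamma$.
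\end{itemize}
In both cases the columns are congruent, by isometries that preserve the coordinate $y$.

We choose $\Gamma$ so that there are no ties inside a column. That is, distinct subsets with at least two atoms have distinct errors, and distinct partitions of a subset into two parts have distinct errors. This is possible because these errors are distinct polynomials in the points of $\Gamma$. Such a polynomial records which light atoms are grouped together, through the variables and mixed terms that occur in it. It also records which group contains the heavy atom, since only the translation of that group changes its value.

\begin{lemma}\label{columns}
For a suitable $\vartheta$ there is $\gamma_1>0$ such that the following hold for all large $N$.
\begin{itemize}
\item[(a)] Each column is a cell of $\Pi_N$, up to a null set.
\item[(b)] There is $W\ge1$ such that $V_j(\Pi_N)\le Wj^{-2/D}$ for all $j\ge1$, and
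\[R:=\mu K^{-2}(NK^k)^{2/D}\ge N^{\gamma_1}W .\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to show that $j$ consecutive columns, with $j$ even, are split into their two halves. Normalize their mass to one. By Lemma~\ref{lattice}, every other partition of the heavy atoms has an error exceeding that of the halves by at least $b^2/8$. In case (II) we use here that the heavy atoms are within $O(N^2b^2)$ of points with spacing $b$ on a line. This changes the error of any partition by $O(N^3b^3)=O(b^2/N)$.

The light atoms affect these comparisons by $O(\mu)$. For small $c_1$, an optimal split therefore divides the heavy atoms into halves. Its centroids $a_1,a_2$ are then within $O(\mu)$ of the centroids $z_1,z_2$ of the heavy halves. For each atom $z$,
\[|z-a_2|^2-|z-a_1|^2=|z-z_2|^2-|z-z_1|^2+O(\mu).\]
The bisector of $z_1,z_2$ is the hyperplane of symmetry between the two halves of the columns, and $|z_1-z_2|\ge cb$. Every atom is at distance at least $cb$ from this hyperplane in case (I), and at least $cb/K$ in case (II). So the main term determines the sign, and no column is cut.

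(b) We shall take $\vartheta<1$ in case (I). Put $k'=d$ and $J=K$ in case (I), and $k'=d-2$ and $J=1$ in case (II). Then $K^{k'}=JK^k\le NK^k$.

The normalized heavy part has $j$th quantization error $O(j^{-2})$, and zero for $j\ge N$. The normalized light part lies within $1/K$ of a bounded subset of a $k'$-flat. It is also carried by $K^k$ curves of length at most $J/K$. Its $j$th quantization error is therefore at most
\[Cj^{-2/k'}\quad\text{for } j\le K^{k'},\qquad CK^{-2}(K^{k'}/j)^2\quad\text{for } K^{k'}\le j\le NK^k,\]
and it vanishes for $j\ge NK^k$. Give half of the points to each part, multiply by $j^{2/D}$, and evaluate at the endpoints of these ranges. This shows that we can take
\[W=C\Big(1+N^{2/D-2}+R\,(J/N)^{2/D}+R\,(J/N)^2\Big).\]
The ratio $J/N$ is at most a negative power of $N$. It remains to make $R$ exceed $1+N^{2/D-2}$ by a power of $N$. In case (I),
\[R\asymp N^{2/D-2}K^{2(d-1)/D-2}.\]
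The exponent of $K$ is positive, and the two exponents add up to $2d/D-4>0$. So any $\vartheta<1$ close to one will do. In case (II),
\[R\asymp N^{2/D-8}K^{2(d-2)/D-3}.\]
The exponent of $K$ is positive, so any large $\vartheta$ will do.
\end{proof}

\begin{theorem}\label{Th2}
Let $d\ge2$ and $0<D<d^*$. There are $\gamma>0$ and a compactly supported probability measure $P$ on $\R^d$ such that $V_n\asymp n^{-2/D}$ and, however ties are broken,
\[T_n\ge V(P;\alpha_n)\ge n^{-2/D+\gamma}\qquad\text{for infinitely many }n.\]
\end{theorem}

\begin{proof}
Let $\theta=1/100$, and let $u$ be a unit vector. We take
\[P=\sum_{i\ge0}(1-\theta)\theta^iP_i,\]
where $P_i$ is supported in $\B(\theta^iu,\theta^{i+2})$. Let $P_0$ be a small copy of the product of $d$ uniform Cantor distributions with ratio $2^{-d/D}$. By Note~\ref{known}, $V_n(P_0)\asymp n^{-2/D}$. For $i\ge1$, let $P_i$ be a similar copy of $\Pi_{N_i}$ with ratio $c\,\theta^{i+2}W_i^{-1/2}$. Here $N_i=N_02^{i^2}$, with $N_0$ a large power of two, and $W_i$ is given by Lemma~\ref{columns}.

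We have $V_j(P_i)\le C\theta^{2i}j^{-2/D}$. Give $\lceil n\theta^{iD}\rceil$ points to $P_i$ for $i\le n$, and add the origin. This uses $O(n)$ points, and the error is at most $C\sum_i\theta^in^{-2/D}+C\theta^{3n}$. Together with the lower bound from $P_0$, this gives $V_n(P)\asymp n^{-2/D}$.

The measure $P$ has mass $1-\theta$ in $\B(u,\theta^2)$ and mass $\theta$ in $\B(0,2\theta)$. The set $\{0,u\}$ has error less than $5\theta^3$. A set with no point within $\frac1{10}$ of $0$, or none within $\frac1{10}$ of $u$, has a larger error. So the first split separates $P_0$ from the rest. By rescaling, the same argument separates $P_1,P_2,\dots$ in turn. By Lemma~\ref{columns}(a), each column of each $P_i$ with $i\ge1$ is a cell of $P$.

Fix a large $i$, and write $N,K,\mu,W,R$ for its parameters. Since there are no ties inside a column, all $N$ columns have congruent trees. Let $j=\lfloor K^k/2\rfloor$, and let $\lambda$ be the $j$th largest error among the cells in one column. There is a time $n$ at which exactly the cells of $P$ with error greater than $\lambda$ have been split. At that time every column of $P_i$ consists of $j$ cells, so $n\ge Nj$.

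In the coordinates of $\Pi_N$, the centroids of these $Nj$ cells have at most $j$ different $y$-coordinates. At least half of the points of $\Gamma$ are at distance at least $1/(3K)$ from all of them. The centroids of the other cells of $P$ are farther away, since they are at distance at least $\theta^i/2$ from $P_i$ in the original coordinates. Hence
\[V(P;\alpha_n)\ge c\,\theta^{3i}W^{-1}\mu K^{-2}\ge c\,\theta^{3i}N^{\gamma_1}(NK^k)^{-2/D}.\]
Now $\theta^{3i}=N^{-o(1)}$, and $NK^k$ is at most a fixed power of $N$. So the right side is at least $(NK^k)^{-2/D+2\gamma}$ for a small fixed $\gamma>0$. Since $n\ge NK^k/3$, the theorem follows by letting $i\to\infty$.
\end{proof}

\section{The induction formula has the wrong exponent\\ for some self-similar distributions}\label{sec5}

The measure in Theorem~\ref{Th2} is assembled from unrelated pieces. We now produce the slabs inside one self-similar measure. The device is to place reflected copies of the measure above and below a direct copy. Columns that are heavy in the direct copy are then light in the reflected ones.

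Let $d\ge2$ and $0<D<d/2$. Choose $\beta$ with
\[0<\beta<\min\{1,D\},\qquad 2D<\beta+d-1,\]
which is possible by taking $\beta$ close to $\min\{1,D\}$. Put $q=2(\beta+d-1)/D-2$, so that $q>2$. Let $M$ be a large power of two, and put
\[r=M^{-1/\beta},\qquad b=\frac2{3M},\qquad K=\Big\lfloor\frac1{2r}\Big\rfloor,\qquad x_i=\frac{2i-3M-1}{3M}\quad(1\le i\le3M).\]
The symbols $O$ and $o$ refer to $M\to\infty$, and they are uniform in all other data. We have $r=o(b)$ and $x_{3M+1-i}=-x_i$.

Write points as $z=(x,y)\in\R\times\R^{d-1}$. Let $\Gamma\subset\R^{d-1}$ be the cubic grid of $K^{d-1}$ points with spacing $3r$, centered at zero, and let $y_0=(\frac12,0,\dots,0)$. Consider the following maps and weights:
\begin{align*}
F_i(z)&=rz+(x_i,0),&&1\le i\le2M,&&\text{weight } p;\\
G_{i,y}(z)&=rz+(x_i,y),&&2M<i\le3M,\ y\in\Gamma,&&\text{weight } \ep/(MK^{d-1});\\
R_\pm(z)&=-rz+(x_1,\pm y_0),&&&&\text{weight } r^4p/2.
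\end{align*}
Here $p=(1-\ep)/(2M+r^4)$. The maps send $J=[-1,1]^d$ to disjoint subcubes of $J$, so the system is strongly separated. Let $P$ be its self-similar measure. It is invariant under $(x,y)\mapsto(x,-y)$. We call the slab $|x-x_i|\le r$ \emph{column $i$}.

Let $s=D/(D+2)$, and consider the sum in Note~\ref{known}. The maps $F_i$ and $R_\pm$ contribute $O(r^{(D-\beta)(1-s)})=o(1)$. The maps $G_{i,y}$ contribute an amount comparable to $(\ep/r^q)^s$. By continuity we can choose $\ep\asymp r^q$ so that the sum equals one. Then
\[V_n(P)\asymp n^{-2/D}.\]
Put $\ep'=\ep/(Mp)$. Then $\ep'\asymp r^q$, and in particular $\ep'\le r^2$.

For a word $w=i_1\cdots i_n$ with letters in $\{2,\dots,3M/2\}$, possibly empty, put $F_w=F_{i_1}\circ\dots\circ F_{i_n}$. Let $C_w$ be the slab of all points whose $x$-coordinate is that of a point of $F_1F_w(J)$. Let $k(w)$ be the number of letters of $w$ that are at most $M$.

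The restriction of $P$ to $C_w$ has two parts. The first is the copy of $P$ in $F_1F_w(J)$, of mass $p^{n+1}$. The second, which we call the \emph{far part}, consists of the copies in the cubes $R_\pm S_1\cdots S_n(J)$. Here $S_t$ is any of the maps $G_{3M+1-i_t,y}$ if $i_t\le M$, and $S_t=F_{3M+1-i_t}$ otherwise. The far part has mass
\[p^{n+1}\nu_w,\qquad\text{where }\nu_w=r^4(\ep')^{k(w)}.\]
Call $w$ \emph{admissible} if $(\ep')^{k(w)}\le r^{2n}$.

\begin{lemma}\label{slabs}
Let $M$ be large. Up to null sets, $C_\emptyset$ is a cell of $P$. If $w$ is admissible and $C_w$ is a cell, then $C_{wi}$ is a cell for $2\le i\le3M/2$.
\end{lemma}

\begin{proof}
Apply $(F_1F_w)^{-1}$ to the restriction of $P$ to $C_w$. Up to a constant factor we get $P+\nu P'$, where $\nu=\nu_w$ and $P'$ is a probability measure. The measure $P'$ is symmetric in $y$, its $x$-marginal is the reflection of that of $P$, and it is supported in $|y|\le\Lambda$, where $1\le\Lambda=O(r^{-n-1})$. Admissibility gives
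\[\nu\Lambda^2=O(r^2).\]
The first assertion corresponds to $\nu=0$. So it is enough to show that each column $i\le3M/2$ is a cell of $P+\nu P'$.

Let $I$ be an interval obtained from $\{1,\dots,2M\}$ by repeated halving. Suppose that it has $j\ge2$ elements and contains an index at most $3M/2$. Let $Q$ be the normalized restriction of $P+\nu P'$ to the columns in $I$, together with all columns beyond $2M$ if $2M\in I$. We prove that every optimal split of $Q$ is the vertical one between the two halves of $I$. The lemma follows by repetition.

If $2M\in I$, then $j\ge M$. Each column $i\le2M$ has $P'$-mass at most $p$. Hence $Q$ is the sum of three parts, each symmetric in $y$:
\begin{itemize}
\item[(1)] the $j$ copies $P\circ F_i^{-1}$, $i\in I$, with equal weights, on which $|y|=O(r)$;
\item[(2)] the rest of $P$, of mass $O(\ep+r^4)=O(r^2)$, on which $|y|=O(1)$;
\item[(3)] the contribution of $P'$, of mass $O(\nu)$, on which $|y|\le\Lambda$.
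\end{itemize}
In particular $\int|y|^2dQ=O(r^2)$. The $x$-marginal of the normalized part (1) is the law of $X+Z$. Here $X$ is uniform on $j$ points with spacing $b$, and $Z$ is independent of $X$, centered, and bounded by $2r$. Let $\xi_1^*<\xi_2^*$ be the centroids of the two halves of $X$, and put $E_j=b^2V_2(U_j)$.

Let $a_i=(\xi_i,\eta_i)$, with $\xi_1\le\xi_2$, be optimal two-means for $Q$. Put $t=(\xi_1+\xi_2)/2$, $\Delta=\xi_2-\xi_1$, and
\[f(x)=\min_i(x-\xi_i)^2=(x-t)^2-\Delta|x-t|+\Delta^2/4 .\]
Comparison with the points $(\xi_i^*,0)$ gives
\begin{equation}\label{compare}
V(Q;\{a_1,a_2\})\le E_j+O(r^2),\qquad\text{and hence}\qquad\mathbb Ef(X+Z)\le E_j+O(r^2).
\end{equation}
For each value $x$ of $X$ with $|x-t|>2r$, Jensen's inequality gives $\mathbb Ef(x+Z)\ge f(x)$. At most one value is exceptional, and for it $\mathbb Ef(x+Z)\ge f(x)-2r\Delta$. If there is such a value, then $|X+Z-t|\le jb$, and \eqref{compare} forces $\Delta\le4jb$. In either case
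\[\mathbb Ef(X)\le E_j+O(r^2+rb)=E_j+o(b^2).\]
By Lemma~\ref{lattice}, $\xi_i=\xi_i^*+o(b)$.

Let $m_1,m_2$ be the masses of the two cells. By \eqref{compare} and Lemma~\ref{lattice}, the gain is at least $(jb)^2/16-O(r^2)$. By \eqref{eq2}, it is at most $m_1m_2(jb)^2+\int|y|^2dQ$. Therefore $m_1,m_2\ge\frac1{20}$.

For a point $z=(x,y)$ in the support of $Q$,
\begin{equation}\label{side}
|z-a_2|^2-|z-a_1|^2=2\Delta(t-x)+|\eta_2|^2-|\eta_1|^2-2\langle y,\eta_2-\eta_1\rangle .
\end{equation}
The first term has absolute value at least $b^2/2$, and it has the sign required by the vertical split. We show in three rounds that the other terms are $O(r^2)=o(b^2)$.

First, $|\eta_i|\le20\int|y|\,dQ=O(r)$, which settles the points of part (1). This part is therefore split vertically, and by symmetry it contributes nothing to $\eta_1,\eta_2$. So $|\eta_i|=O(r^2+\nu\Lambda)=O(r^2)$, which settles the points of part (2). That part now contributes nothing either, and $|\eta_i|=O(\nu\Lambda)$. On part (3) the remaining terms of \eqref{side} are then $O(\nu\Lambda^2)=O(r^2)$. This completes the proof.
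\end{proof}

\begin{theorem}\label{Th3}
Let $d\ge2$ and $0<D<d/2$. There are $\gamma>0$ and a strongly separated self-similar probability measure on $\R^d$ such that $V_n\asymp n^{-2/D}$ and
\[T_n\ge n^{-2/D+\gamma}\qquad\text{for all large }n.\]
This holds however ties are broken, and whichever cell is chosen for splitting at each step.
\end{theorem}

\begin{proof}
Take the measure $P$ above. For $k\ge1$, let $n=n(k)$ be the largest integer with $(\ep')^k\le r^{2n}$. Then $n\ge k$. Consider the $(M/2)^n$ words $w$ of length $n$ whose first $k$ letters lie in $(M/2,M]$ and whose other letters lie in $(M,3M/2]$. All their prefixes are admissible. By Lemma~\ref{slabs}, the sets $C_w$ are pairwise disjoint cells. Moreover $\nu_w\ge r^{2n+6}$.

Put $K_k=K^{(d-1)k}$. The half of the far part of $C_w$ that lies in $R_+(J)$ is divided equally among $K_k$ cubes $R_+S_1\cdots S_k(J)$. These cubes are at mutual distance at least $r^{k+1}$.

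Consider a partition into $N_k=\lfloor(M/2)^nK_k/4\rfloor$ cells. Each of its cells contains $C_w$, is contained in it, or is disjoint from it. So for at least half of the words, $C_w$ meets at most $K_k/2$ cells. For such a word, at least half of the $K_k$ cubes are at distance at least $r^{k+1}/2$ from the centroids of all these cells. Since $Mp/2\ge\frac18$, we obtain
\[T_{N_k}\ge\frac12\Big(\frac M2\Big)^n\cdot\frac{p^{n+1}\nu_w}4\cdot\frac{r^{2k+2}}4\ge c_M\,8^{-n}r^{2n+2k},\]
where $c_M>0$ does not depend on $k$.

As $k\to\infty$, the ratio $n/k$ tends to $\zeta=\log\ep'/(2\log r)$, and $\log N_{k+1}/\log N_k\to1$. Since $T_N$ is nonincreasing in $N$,
\[\liminf_{N\to\infty}\frac{2\log N}{-\log T_N}\ge\frac{2\zeta\log(M/2)+2(d-1)\log K}{\zeta\log8+(2\zeta+2)\log(1/r)} .\]
As $M\to\infty$ we have $\zeta\to q/2$, and the right side tends to
\[\frac{\beta q/2+d-1}{q/2+1}=D+\beta\Big(1-\frac{2D}{\beta+d-1}\Big)>D .\]
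Fixing a sufficiently large $M$ proves the theorem.
\end{proof}

\begin{remark}
For $2\le d\le8$, Theorems~\ref{Th1} and~\ref{Th3} show that $d/2$ is the exact threshold for $T_n$ even within the class of strongly separated self-similar measures. For $d>8$, we do not know whether a self-similar measure can fail in the range $d/2\le D<d^*$. Theorem~\ref{Th3} concerns $T_n$, the sum of the errors of the cells. Unlike Theorem~\ref{Th2}, it makes no claim about the smaller quantity $V(P;\alpha_n)$. We have also not determined the largest possible value of $\overline D_T$ for a given quantization dimension below $d^*$.
\end{remark}

\end{document}
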